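# Better Than the Best Window: The Power of Searching over Local *t*-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Doksum and Schafer test for a covariate effect near $x_0$ with a local linear *t*-statistic. They identify the window that maximizes limiting power against Pitman alternatives with shrinking support, and estimate it by searching for the largest *t*-statistic. We show that a search, with its critical value corrected, can be more powerful than the optimal window itself, and we determine by how much. The results concern the Gaussian limit of the *t*-statistics.

For every continuous alternative and every level, searching an interval of log bandwidths of length $\delta$ that contains the optimum has Pitman efficiency $1+(6/\pi-3/2)\delta+o(\delta)$ relative to the optimum. If a fixed compact family of windows has a unique nondegenerate interior optimum, searching the whole family has efficiency $1+(2\Gamma+o(1))z_\alpha^{-4/3}$ as the level $\alpha$ tends to zero, for an explicit $\Gamma>0$. Window-dependent critical values cannot improve this.

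Finally we find the power envelope of all searches over windows containing $x_0$. Uniformly over alternatives whose largest efficacy tends to zero, it is $1-(1-\alpha)^{\exp\Lambda}+o(1)$. Here $\Lambda=\sup_k\tau_{(k)}\sqrt{2\log k}$, and $\tau_{(k)}$ is the best efficacy in the $k$th best dyadic range of window lengths. The greatest efficiency obtainable from $K$ such ranges is therefore asymptotic to an explicit constant times $\log K$. We construct alternatives at which the ordinary one-sided search over symmetric windows attains this bound.

## 1 Introduction. Optimal Windows and Searches.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the model

$$Y=\mu_0+\gamma\,W\!\left(\frac{X-x_0}{\theta}\right)+\epsilon. \tag{1}$$

Throughout, $W$ is bounded and measurable, vanishes outside $[-1,1]$, and is not zero almost everywhere. The hypothesis is $\gamma=0$.

Doksum and Schafer (2006) test it with the *t*-statistic for the least squares slope in a window $[x_0-(1-\lambda)h,\;x_0+(1+\lambda)h]$. For their "horizontal" Pitman sequences, in which $\theta\to0$ and $\gamma\sqrt{n\theta}$ converges, the limiting power of each window is determined by its efficacy. The power optimal window is the one with the largest efficacy. Since it depends on the unknown alternative, they estimate it by maximizing the absolute *t*-statistic and refer the maximum to its own null distribution.

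There are thus two tests: an oracle test that uses the optimal window, and a search that estimates that window. It is natural to regard the power of the first as a ceiling for the second. We show that it is not a ceiling, and we find the correct one.

The reason is that a maximum of standard normal variables is less dispersed than a single one. Its larger mean is absorbed by the critical value, while its smaller dispersion increases power. Near the optimal bandwidth the efficacy is flat to first order, but the *t*-statistic moves like a Brownian motion. The reduction in dispersion then outweighs the loss of efficacy.

Section 2.1 proves this at every level for narrow searches placed around the optimum. Section 2.2 treats a fixed wide search, which needs no knowledge of the optimum. If the optimum is unique, interior and nondegenerate, this search beats the oracle test at all sufficiently small levels, and to second order no other search over the same windows does better. Section 2.3 gives the limit on improvement. For every $W$ it determines the efficiency of the best search up to constant factors, and it gives the asymptotically exact constant when that efficiency is large. Section 3 shows that the efficiency can be arbitrarily large.

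**Remark 1.1: Earlier work on searches.** Schafer and Doksum (2009, Corollary 1) show that on a finite grid the ratio of the largest *t*-statistic to the largest efficacy tends to one. Horowitz and Spokoiny (2001), Dümbgen and Spokoiny (2001), Baraud et al. (2003), Guerre and Lavergne (2005) and Schrab et al. (2023) show in various settings that searching loses little relative to a well-chosen tuning parameter. Spokoiny (1996) and Armstrong (2015) show that an iterated logarithm loss cannot be avoided in the minimax sense. Armstrong and Kolesár (2018) derive critical values for a search over bandwidths at a point, using stationarity in the log bandwidth, as we also do. These results bound the cost of a search, whereas ours measure its possible gain. Spjøtvoll (1972) chooses unequal critical values optimally, but for the expected number of rejections rather than the probability of at least one.

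**Remark 1.2: Earlier work on Gaussian maxima.** The small dispersion of Gaussian maxima is well known (Chatterjee (2014)), as is the fact that a maximum of statistics with equal means can be more powerful than each of them. The anti-concentration inequalities of Nazarov (2003) and Chernozhukov et al. (2015) limit this effect. For a common critical value, the latter already gives the order $\log K$ of the upper bound in Corollary 2.1(c). It does not give the constant or the dependence on the alternative. The cube root scaling in Section 2.2 is that of Daniels and Skyrme (1985) and Kim and Pollard (1990). The blocking in Section 2.3 adapts a standard device of extreme value theory (Leadbetter et al. (1983)).

**Remark 1.3: Scope.** We let $n\to\infty$ first, with windows measured in units of $\theta$, and take critical values from the limit distribution. Limits in the level or in the range of the search come afterwards. The upper bounds concern searches over local *t*-statistics, not arbitrary tests. In particular, the Neyman–Pearson test for a known $W$ is at least as powerful as every search.

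## 2 The Power of a Search

Put $s=(x-x_0)/\theta$. A *window* is an interval $I=[-a,b]$ with $a,b\ge0$ and length $|I|>0$, together with a sign that gives the direction of the slope being tested. Convergence and compactness refer to the endpoints and the sign. With $s_I$ the midpoint of $I$ and $B$ a two-sided Brownian motion, define

$$\psi_I(s)\equiv\pm\sqrt{12}\,|I|^{-3/2}(s-s_I)\mathbf 1\{s\in I\},\qquad \tau(I)\equiv\int\psi_IW,$$

$$Z_I\equiv\int\psi_I\,dB,\qquad T_I\equiv c\,\tau(I)+Z_I .$$

We define $Z_I$ by integration by parts, so that it is continuous in $I$ and in the path $B$. Direct calculation gives

$$\|\psi_I\|_2=1,\qquad\|\psi_I\|_1=\tfrac12\sqrt{3|I|},\qquad\|\psi_I\|_\infty=\sqrt{3/|I|}. \tag{2}$$

For nested windows $I\subset I'$ of the same sign,

$$\operatorname{Cov}(Z_I,Z_{I'})=(|I|/|I'|)^{3/2}. \tag{3}$$

Let $t_n(I)$ be the usual slope *t*-statistic for the data with $X_i\in x_0+\theta I$, multiplied by the sign of $I$.

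**Proposition 2.1:** In model (1), let $\epsilon$ be independent of $X$, with a fixed distribution of mean zero and variance $\sigma^2\in(0,\infty)$. Let the density $f$ of $X$ be continuous and positive at $x_0$. Suppose that $\theta\to0$, $N\equiv n\theta f(x_0)\to\infty$ and $\gamma\sqrt N/\sigma\to c\in[0,\infty)$. Then, on every compact set of windows, $t_n$ converges weakly to $T$ in the supremum norm.

**Proof:** Let all the windows lie in $[-A,A]$ and put $s_i=(X_i-x_0)/\theta$. For bounded measurable $g$, Chebyshev's inequality gives

$$N^{-1}\sum_i g(s_i)\mathbf 1\{-A\le s_i\le s\}\xrightarrow{P}\int_{-A}^s g .$$

Monotonicity for the positive and negative parts of $g$ makes this uniform in $|s|\le A$.

Given the covariates, the errors taken in the order of the $s_i$ are i.i.d. Donsker's theorem and the display with $g=1$ show that $(\sigma\sqrt N)^{-1}\sum_i\epsilon_i\mathbf 1\{-A\le s_i\le s\}$ converges weakly to $B(s)-B(-A)$. Let $\bar s_I$ be the average of the $s_i$ in $I$. Summation by parts gives, as processes in $I$,

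$$(\sigma\sqrt N)^{-1}\sum_{s_i\in I}(s_i-\bar s_I)Y_i\;\Rightarrow\;\int_I(s-s_I)\{cW(s)\,ds+dB(s)\}.$$

Also $N^{-1}\sum_{s_i\in I}(s_i-\bar s_I)^2\to|I|^3/12$ uniformly in probability. The fitted lines converge uniformly to the constant $\mu_0$, and $\gamma\to0$. The law of large numbers for the ordered $\epsilon_i^2$ therefore shows that the residual mean squares converge uniformly to $\sigma^2$. □

From now on we work with $T$. The efficacy of $I$ is $c\tau(I)$. By (2), $|\tau(I)|$ is at most a constant times $\min(|I|^{1/2},|I|^{-1/2})$, so $\tau^*\equiv\max_I\tau(I)$ is attained. It is positive: if $\tau$ vanished on all windows $[0,b]$ and $[-a,0]$, differentiation would show that $W$ is constant on each half line.

A *search* consists of a set $S$ of windows and critical values $q_I$. It rejects when $T_I>q_I$ for some $I\in S$. This includes selecting the window by maximizing an arbitrarily penalized *t*-statistic. The rejection region is a union of open subsets of a separable path space, so countably many windows generate it. Its probability is therefore the supremum of the rejection probabilities of its finite sub-searches.

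A search is *plain* if $S$ is compact and $q_I$ is the constant that gives level exactly $\alpha$. Such a constant exists by Remark 2.2. The maximum absolute *t*-statistic corresponds to a plain search that contains both signs.

Fix a level $\alpha$ and a target power $\beta$, with $0<\alpha<\beta<1$. Write $z_p=\Phi^{-1}(1-p)$, $\bar\Phi=1-\Phi$ and $\phi=\Phi'$. A single window with $\tau(I)>0$ reaches power $\beta$ at $c=(z_\alpha+z_{1-\beta})/\tau(I)$. For a test $\varphi$, let $c(\varphi)$ be the infimum of the $c>0$ at which its power is at least $\beta$, and set

$$\operatorname{RE}(\varphi,I)\equiv\left\{\frac{z_\alpha+z_{1-\beta}}{c(\varphi)\,\tau(I)}\right\}^2 .$$

Since $c^2$ is proportional to sample size, this is the Pitman efficiency of $\varphi$ relative to $I$. We write $\operatorname{RE}(\varphi)$ when $\tau(I)=\tau^*$.

### 2.1 Searching Near the Optimal Bandwidth

Changing $h$ with $\lambda$ fixed amounts to dilating the window.

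**Theorem 2.1:** Suppose that $I_0$ maximizes $\tau$ among its dilates, that $\tau(I_0)>0$, and that $W$ is continuous at the nonzero endpoints of $I_0$. Let $\varphi_\delta$ be the plain search over the windows $e^tI_0$, where $t$ ranges over a closed interval of length $\delta$ containing zero. Then, as $\delta\to0$, the following hold.

(a) Uniformly for bounded $c$, the power of $\varphi_\delta$ is

$$\bar\Phi\Big(z_\alpha-\Big\{1+\Big(\frac3\pi-\frac34\Big)\delta\Big\}\,c\,\tau(I_0)+o(\delta)\Big).$$

(b) $\operatorname{RE}(\varphi_\delta,I_0)=1+(6/\pi-3/2)\,\delta+o(\delta)$.

In particular, for every continuous $W$ and every $\alpha<\beta$, some plain search is strictly more efficient than the power optimal window.

**Proof:** Part (a): The continuity assumption makes $t\mapsto\tau(e^tI_0)$ differentiable at zero, and the derivative vanishes there. Hence $\tau=\tau(I_0)+o(\delta)$ on all the windows searched.

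Put $\Delta=e^{3\delta}-1$. By (3), the $Z_I$ in the search have the joint law of $\{Z+B(v)\}/\sqrt{1+v}$, $0\le v\le\Delta$, where $Z$ is standard normal and independent of $B$. Their maximum therefore has distribution function

$$F(x)=\mathrm E\,\Phi(x-D),\qquad D\equiv\max_{0\le v\le\Delta}\big\{B(v)-x(\sqrt{1+v}-1)\big\}.$$

All the remainders that follow are uniform for bounded $x$. By Brownian scaling we may take

$$D=\sqrt\Delta\,\max_{0\le v\le1}\big\{B(v)-\tfrac12x\sqrt\Delta\,v\big\}+O(\Delta^2).$$

The maximum of $B$ on $[0,1]$ has the law of $|Z|$. Its location $U$ is almost surely unique, and $\mathrm EU=1/2$ by time reversal. By dominated convergence, $y\mapsto\mathrm E\max_{0\le v\le1}\{B(v)-yv\}$ has derivative $-\mathrm EU$ at zero. With $b=\sqrt{2\Delta/\pi}$, it follows that

$$\mathrm ED=b-x\Delta/4+o(\Delta),\qquad \mathrm ED^2=\Delta+o(\Delta),\qquad \mathrm E|D|^3=o(\Delta).$$

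Taylor expansion gives $F(x)=\Phi(x)-\phi(x)(b+x\Delta/4)+o(\Delta)$. Expanding $\Phi^{-1}$ and using $b^2/2=\Delta/\pi$, we obtain

$$\Phi^{-1}(F(x))=\Big\{1+\Big(\frac1\pi-\frac14\Big)\Delta\Big\}x-b+o(\Delta). \tag{4}$$

The critical value $q$ satisfies $\Phi^{-1}(F(q))=z_\alpha$, and the power is $1-F(q-c\tau(I_0)+o(\delta))$. Apply (4) at both arguments and subtract, noting that $\Delta=3\delta+o(\delta)$.

Part (b): Solve for $c$ in part (a). □

**Remark 2.1: Two-sided tests.** The constant $6/\pi-3/2\approx0.41$ does not depend on $W$, $\lambda$, $\alpha$ or $\beta$. It is also unchanged when the search and the fixed window test both use $|T_I|$. Indeed, (4) applies to the maximum and to minus the minimum, and the probability of crossing both critical values is $o(\delta)$.

The next result shows the role of the uniform kernel. Let $\psi$ be any unit vector in $L^2(\mathbb R)$, for example the slope weights of a kernel weighted fit. Define

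$$\psi_t(s)=e^{-t/2}\psi(e^{-t}s),\qquad r(t)=\int\psi_0\psi_t,\qquad \nu=\lim_{t\to0}2\{1-r(t)\}/t^2 .$$

Here $\nu\in(0,\infty]$ is the second spectral moment of the stationary process $\int\psi_t\,dB$. The test statistics are now $c\int\psi_tW+\int\psi_t\,dB$.

**Proposition 2.2:** Suppose that $\int\psi_tW=\tau_0\{1-\kappa t^2/2+o(t^2)\}$ with $\tau_0>0$. Relative to the test based on $\psi_0$, the plain search over $\psi_{-\delta}$ and $\psi_\delta$ has efficiency

$$1+\frac{1-r(2\delta)}{\pi}\{1+o(1)\}-\kappa\delta^2\qquad\text{as }\delta\to0 .$$

For small $\delta$ this exceeds one if $\kappa<2\nu/\pi$ and is less than one if $\kappa>2\nu/\pi$.

**Proof:** Put $\eta^2=\{1-r(2\delta)\}/2$, so that $\eta^2/\delta^2\to\nu$. The null maximum has the law of $\sqrt{1-\eta^2}\,Z+\eta|Z'|$, with $Z$ and $Z'$ independent standard normal. Its distribution function is $F(x)=\mathrm E\Phi(x-D)$, where

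$$D=\eta|Z'|-x\eta^2/2+O\big(\eta^3(1+|Z'|)\big).$$

The expansions used for (4) give $\Phi^{-1}(F(x))=(1+\eta^2/\pi)x-\eta\sqrt{2/\pi}+o(\eta^2)$. Both statistics have mean $c\tau_0\{1-\kappa\delta^2/2+o(\delta^2)\}$, and the result follows as before. □

For $\psi(s)\propto s(1-s^2)^p\mathbf 1\{|s|<1\}$, the moment $\nu$ is infinite when $0\le p\le1/2$. The search then wins for every $W$ covered by the proposition. When $p>1/2$, $\nu=\|s\psi'+\psi/2\|_2^2$ is finite and the search can lose; for instance, $W=\psi$ gives $\kappa=\nu$.

### 2.2 Searching Widely at Small Levels

Like the oracle test, the search in Theorem 2.1 uses knowledge of $I_0$. Now fix a compact set $S$ of windows on which $\tau$ has a unique maximizer $I_0=[-a_0,b_0]$, with $\tau(I_0)>0$. We assume that near $I_0$ the set $S$ coincides with one of the following families, where $t$ ranges over a neighborhood of zero in $\mathbb R^d$.

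- Only $h$ varies ($d=1$): $I_t=(1+t)I_0$.
- Both $h$ and $\lambda$ vary ($d=2$): $a_0,b_0>0$ and $I_t=[-a_0-t_1|I_0|,\;b_0+t_2|I_0|]$.

We also assume that, for a positive definite matrix $H$,

$$\tau(I_t)=\tau(I_0)\{1-\tfrac12t^THt+o(|t|^2)\}. \tag{5}$$

Such an expansion, with $H$ nonnegative definite, holds whenever $W$ is continuously differentiable near the endpoints of $I_0$. With $B_1,B_2$ independent two-sided Brownian motions, put

$$\Gamma\equiv\mathrm E\max_{v\in\mathbb R^d}\Big\{\sqrt3\sum_{i=1}^dB_i(v_i)-\tfrac12v^THv\Big\}\in(0,\infty).$$

For $d=1$, $\Gamma=0.99619\ldots\times(9/H)^{1/3}$ (Daniels and Skyrme (1985); Janson et al. (2010), Equations (1.8) and (2.5)).

**Theorem 2.2:** Under these assumptions, as $\alpha\to0$ with $\beta$ fixed, the following hold.

(a) The plain search $\varphi$ over $S$ satisfies

$$\operatorname{RE}(\varphi,I_0)=1+(2\Gamma+o(1))\,z_\alpha^{-4/3}.$$

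(b) The same expression is an upper bound on the efficiency of every test that rejects only when $T_I>z_\alpha$ for some $I\in S$. This includes every level $\alpha$ search over $S$, even one whose critical values depend on $W$.

**Proof:** Write $m=c\tau(I_0)$. Lemma 4.4 states that, as $m\to\infty$ and uniformly for bounded $x$,

$$P\Big(\max_ST_I>m+x\Big)=\bar\Phi\big(x-\Gamma m^{-1/3}+o(m^{-1/3})\big). \tag{6}$$

Consider rejecting when $\max_ST_I>q$, where $q=z_\alpha+o(z_\alpha^{-1/3})$. Choose $x_1$ with $\bar\Phi(x_1)<\beta$. By (6) there is a constant $m_1$ such that the power is below $\beta$ for $m_1\le m\le q-x_1$. For $m\le m_1$ it is at most $P(\max_SZ_I>q-m_1)$, which tends to zero. Applying (6) with $x=q-m$, we find that the power first reaches $\beta$ at

$$m=z_\alpha+z_{1-\beta}-(\Gamma+o(1))\,z_\alpha^{-1/3}.$$

The efficiency $\{(z_\alpha+z_{1-\beta})/m\}^2$ then has the stated expansion.

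Part (a): By Lemma 4.3, the critical value of the plain search is $z_\alpha+O(z_\alpha^{-1}\log z_\alpha)$, which has the required form.

Part (b): Take $q=z_\alpha$. A level $\alpha$ search must have $q_I\ge z_\alpha$ for each $I$, so it rejects only when $\max_ST_I>z_\alpha$. □

Thus the search gains an amount of order $z_\alpha^{-1/3}$ in the statistic and pays at most order $z_\alpha^{-1}\log z_\alpha$ in the critical value.

### 2.3 The Power Envelope

The upper bound rests on an inequality that holds for any family of Gaussian test statistics. It bounds the power of a search using the largest marginal likelihood ratio in place of the full likelihood ratio.

**Proposition 2.3:** Let $(Z_i)$ be a finite or countable jointly normal family with means zero and variances one. For any real $q_i$ and any $d_i\ge0$,

$$P(Z_i+d_i>q_i\text{ for some }i)\le\mathrm E\Big[\mathbf 1\{Z_i>q_i\text{ for some }i\}\,\sup_i e^{d_iZ_i-d_i^2/2}\Big].$$

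**Proof:** By monotone convergence we may take the family finite. Number it so that $d_1\ge d_2\ge\cdots$, and define

$$A_j=\{Z_j>q_j,\ Z_i\le q_i\text{ for }i<j\},\qquad A_j'=\{Z_j+d_j>q_j,\ Z_i+d_i\le q_i\text{ for }i<j\}.$$

Under the measure with density $e^{d_jZ_j-d_j^2/2}$, the family has the law of $(Z_i+d_jr_{ij})_i$, where $r_{ij}=\operatorname{Cov}(Z_i,Z_j)$. For $i<j$ we have $d_jr_{ij}\le d_j\le d_i$. Hence $P(A_j')\le\mathrm E[\mathbf 1_{A_j}e^{d_jZ_j-d_j^2/2}]$. The $A_j'$ and the $A_j$ partition the two events in the statement, so summing over $j$ completes the proof. □

**Remark 2.2:** Take all the $d_i$ equal and let them decrease to zero. This shows that $\max_S(T_I-q_I)$ has no atoms when $S$ is compact and $q_I$ is continuous in $I$. By Proposition 2.1, the rejection probabilities of such searches are the limits of those of the corresponding *t*-tests in model (1). Every search used below to attain a bound is of this kind.

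Call the set of windows with $2^{j-1}<|I|\le2^j$ the $j$th *octave*, and let $\tau_j\ge0$ be the supremum of $\tau$ over it. For a nonempty set $J\subset\mathbb Z$, let $\tau_{(1)}\ge\tau_{(2)}\ge\cdots$ be the positive $\tau_j$ with $j\in J$, followed by zeros if there are only finitely many. Define

$$\Lambda_J\equiv\sup_{k\ge1}\tau_{(k)}\sqrt{2\log k}.$$

This is finite because $\tau_j$ decays geometrically as $|j|\to\infty$. Let $\Pi_J(c,W)$ be the supremum of the powers of all searches with level at most $\alpha$ and windows in the octaves $J$.

**Theorem 2.3:** For each $\alpha\in(0,1)$ there is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that for all $W$, $J$ and $c>0$,

$$\Big|\,\Pi_J(c,W)-\big\{1-(1-\alpha)^{\exp(c\Lambda_J)}\big\}\Big|\le\omega(c\tau^*).$$

**Proof:** Absorb $c$ into $W$. By passing to subsequences, it suffices to take a sequence of pairs $(W,J)$ with $\tau^*\to0$ and $\Lambda_J\to\Lambda\in[0,\infty]$, and to show that $\Pi_J\to1-(1-\alpha)^{\exp\Lambda}$. The symbol $o(1)$ refers to this sequence.

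*Upper bound.* We may assume $\Lambda<\infty$. Put $L=e^\Lambda$ and fix, in this order,

- an integer $m\ge2$ and a number $0<\eta<1/(2L)$;
- an integer $N$ with $(1-\eta)^N\le(1-\alpha)/3$;
- an integer $g$ with $N\rho(g)\le(1-\alpha)/3$, where $\rho$ is the decoupling bound of Lemma 4.2.

It is enough to bound the power of a finite search with level at most $\alpha$.

We first create gaps. Assign octave $j$ to the class $\lfloor j/g\rfloor \bmod m$. For each class, consider the event that the search rejects and all the rejecting windows belong to that class. These $m$ events are disjoint, so one of them has probability at most $1/m$ under the alternative. Delete that class. The level does not increase, and the power falls by at most $1/m$. The remaining windows form *segments*. Each lies within $(m-1)g$ consecutive octaves, and successive segments are separated by at least $g$ empty octaves.

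Next we group the segments into *blocks*, in increasing order of window length. Call a segment *heavy* if its null rejection probability exceeds $\eta$. Each heavy segment is a block by itself. Consecutive segments that are not heavy are accumulated into a block until its null rejection probability exceeds $\eta$, or until a heavy segment or the end is reached. Let $p_k$ and $p_k'$ be the rejection probabilities of block $k$ under the hypothesis and the alternative. Every block is either a heavy segment or has $p_k\le2\eta$.

Fewer than $N$ blocks have $p_k>\eta$. Otherwise, repeated application of Lemma 4.2 to $N$ of them would give

$$1-\alpha\le(1-\eta)^N+N\rho(g)\le\tfrac23(1-\alpha).$$

A block with $p_k\le\eta$ either comes last or is followed by a heavy segment. Hence there are at most $2N$ blocks. If $p'$ is the power of the reduced search, Lemma 4.2 gives

$$\prod_k(1-p_k)\ge1-\alpha-2N\rho(g),\qquad 1-p'\ge\prod_k(1-p_k')-2N\rho(g). \tag{7}$$

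Put $L_\eta=L/(1-2L\eta)$. For $0\le p\le2\eta$,

$$1-Lp\ge\exp\{-Lp/(1-Lp)\}\ge e^{-L_\eta p}\ge(1-p)^{L_\eta}.$$

Lemma 4.1(a) gives $p_k'\le Lp_k+o(1)$ for every block, and Lemma 4.1(b) gives $p_k'\le p_k+o(1)$ for heavy segments. So $1-p_k'\ge(1-p_k)^{L_\eta}-o(1)$ for both kinds of block, uniformly over searches. Combining this with (7),

$$\limsup\Pi_J\le1-\{1-\alpha-2N\rho(g)\}^{L_\eta}+2N\rho(g)+1/m .$$

Let $g\to\infty$, then $\eta\to0$ and $m\to\infty$.

*Lower bound.* If $\Lambda=0$, use any single window in the octaves $J$ with $\tau(I)\ge0$. Otherwise fix $0<\Lambda'<\Lambda$ and $0<\alpha'<\alpha$. Eventually there is a $k$ with $\tau_{(k)}>\Lambda'/\sqrt{2\log k}$, and $k\to\infty$ because $\tau^*\to0$.

Among the $k$ best octaves, keep $N\ge k/3$ whose indices are congruent modulo 3. From each choose a window with $\tau(I)>\Lambda'/\sqrt{2\log k}$, and number these windows $I_1,\dots,I_N$ by increasing length. For $i<l$ we have $|I_i|/|I_l|\le4^{-(l-i)}$, so by (2) their correlations satisfy

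$$|r_{il}|\le\|\psi_{I_i}\|_1\|\psi_{I_l}\|_\infty\le\tfrac32\,2^{-(l-i)}\le\tfrac34 .$$

The normal comparison lemma (Leadbetter et al. (1983), Section 4.2) gives, with absolute constants $C$ and $C'$,

$$\Big|P\Big(\max_iZ_{I_i}\le v\Big)-\Phi(v)^N\Big|\le C\sum_{i<l}|r_{il}|\,e^{-v^2/(1+|r_{il}|)}\le C'Ne^{-4v^2/7}.$$

This tends to zero when $v^2\sim2\log N$. Choose the common critical value $q$ so that $\Phi(q)^N=1-\alpha'$. Then $q^2\sim2\log N\sim2\log k$, and the level is eventually below $\alpha$. Since

$$\bar\Phi\big(q-\Lambda'/\sqrt{2\log k}\big)\big/\bar\Phi(q)\to e^{\Lambda'},$$

the power is at least $1-(1-\alpha')^{\exp\Lambda'}-o(1)$. Let $\alpha'\uparrow\alpha$ and $\Lambda'\uparrow\Lambda$. □

Let $\operatorname{RE}^*(W)$ be the supremum of $\operatorname{RE}(\varphi)$ over all level $\alpha$ searches, and define

$$Q(W)\equiv\frac{\Lambda_{\mathbb Z}}{\tau^*},\qquad\ell\equiv\log\frac{\log(1-\beta)}{\log(1-\alpha)},\qquad C_{\alpha\beta}\equiv\Big(\frac{z_\alpha+z_{1-\beta}}{\ell}\Big)^2 .$$

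For $\alpha=0.05$ and $\beta=0.8$, $C_{\alpha\beta}\approx0.52$.

**Corollary 2.1:** Fix $0<\alpha<\beta<1$.

(a) $\operatorname{RE}^*(W)/Q(W)^2\to C_{\alpha\beta}$ along every sequence with $Q(W)\to\infty$.

(b) For all $W$, the ratio $\operatorname{RE}^*(W)/\{1+Q(W)^2\}$ lies between two positive constants that depend only on $\alpha$ and $\beta$.

(c) As $K\to\infty$, the supremum of $\operatorname{RE}(\varphi)$ over all $W$ and all level $\alpha$ searches that use at most $K$ octaves is $(2C_{\alpha\beta}+o(1))\log K$.

**Proof:** Note that $1-(1-\alpha)^{\exp\ell}=\beta$.

Part (a): For fixed $\ell'$ and $c\le\ell'/\Lambda_{\mathbb Z}$, we have $c\tau^*\le\ell'/Q\to0$. If $\ell'<\ell$, Theorem 2.3 shows that eventually no search has power $\beta$ at any such $c$. If $\ell'>\ell$, some search has power above $\beta$ at $c=\ell'/\Lambda_{\mathbb Z}$. Hence $\inf_\varphi c(\varphi)\sim\ell/\Lambda_{\mathbb Z}$.

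Part (b): The oracle test is itself a search, so $\operatorname{RE}^*\ge1$. With part (a), this gives the lower bound. By Theorem 2.3 there is a $t=t(\alpha,\beta)>0$ such that $\Pi_{\mathbb Z}<\beta$ whenever $c\max(\tau^*,\Lambda_{\mathbb Z})\le t$. This gives the upper bound.

Part (c): If $|J|\le K$, then $\Lambda_J\le\tau^*\sqrt{2\log K}$. As in part (a), $c(\varphi)\ge(\ell-o(1))/(\tau^*\sqrt{2\log K})$ uniformly in $W$ and $\varphi$. Proposition 3.1 below shows that this bound is attained. □

**Remark 2.3: What replaces efficacy.** By part (b), the smallest amplitude at which some search reaches power $\beta$ is of order $1/\max(\tau^*,\Lambda_{\mathbb Z})$. The optimal window comes within a constant factor of the best search exactly when $\tau_{(k)}/\tau_{(1)}$ is bounded by a constant multiple of $(\log k)^{-1/2}$.

## 3 Examples

### 3.1 A Cubic Alternative

Let $W(s)=s(1-s^2)$ on $[-1,1]$, and consider symmetric windows. With the positive sign,

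$$\tau([-h,h])=\sqrt6\,\big(h^{3/2}/3-h^{7/2}/5\big)\qquad\text{for }h\le1,$$

and $\tau$ is positive and decreasing for $h>1$. The best symmetric window has $h_0=\sqrt{5/7}$, and (5) holds with $H=21/4$. Hence $\Gamma=0.99619\ldots\times(12/7)^{1/3}\approx1.19$.

Take any fixed range $0<h_1\le h\le h_2$ with $h_0$ in its interior. By Theorem 2.2, the maximum absolute *t*-statistic over this range has efficiency $1+(2.38\ldots+o(1))z_\alpha^{-4/3}$ relative to the test that is told both $h_0$ and the sign of the slope.

This expansion should not be used numerically at conventional levels, where the cost of searching is not negligible. In this example even the Neyman–Pearson test has efficiency only $\|W\|_2^2/\tau([-h_0,h_0])^2\approx1.16$.

### 3.2 Alternatives That Attain the Bound

Corollary 2.1 suggests making all bandwidths equally good. Let $\varepsilon=2^{-K}$, and let $W_K$ be a smooth odd function, vanishing outside $[-1,1]$, such that

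$$0\le W_K(s)\le s^{-1/2}\ \text{ for }s>0,\qquad W_K(s)=s^{-1/2}\ \text{ for }\varepsilon^2\le s\le1/2 .$$

Let $\varphi_K$ be the plain search over the positively signed symmetric windows $[-h,h]$ with $\varepsilon\le h\le1/2$. It uses $K$ octaves.

**Proposition 3.1:** At $W_K$, as $K\to\infty$,

$$\operatorname{RE}(\varphi_K)=(2C_{\alpha\beta}+o(1))\log K .$$

The comparison is with the best of all windows, of any length, asymmetry and sign.

**Proof:** We first show that $\tau^*\le\sqrt{8/3}$. We use only that $W=W_K$ is odd and that $0\le W(s)\le s^{-1/2}$ for $s>0$. These properties are preserved when $W(s)$ is replaced by $\sqrt r\,W(rs)$. By scaling and symmetry we may therefore take $I=[-a,b]$ with $a\le b$ and $a+b=1$. Then $s_I=1/2-a$ and $\tau(I)=\pm\sqrt{12}\,G$, where

$$G=\int_0^a2sW(s)\,ds+\int_a^b(s-s_I)W(s)\,ds .$$

If $a\ge1/4$, both weights are nonnegative. Replacing $W$ by $s^{-1/2}$ gives

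$$0\le G\le\tfrac13(\sqrt a+\sqrt b)(4\sqrt{ab}-1)\le\sqrt2/3 .$$

If $a<1/4$, then

$$G\le\tfrac43a^{3/2}+\int_0^{1/2}t\,(t+\tfrac12-a)^{-1/2}\,dt .$$

This bound increases with $a$ and agrees with the preceding expression at $a=1/4$, so it is at most $\sqrt2/3$. In the other direction,

$$-G\le\int_0^{s_I}(s_I-s)\,s^{-1/2}\,ds=\tfrac43s_I^{3/2}\le\sqrt2/3 .$$

Thus $\tau^*\le\sqrt{12}\cdot\sqrt2/3=\sqrt{8/3}$.

On the windows searched, direct integration gives $\tau([-h,h])\ge\sqrt{8/3}\,(1-\varepsilon^{3/2})$. All of them therefore have $\tau=\tau^*(1+o(1))$, uniformly in $h$.

By (3), the null maximum $M$ has the law of the maximum of $B(v)/\sqrt v$ over $1\le v\le(2\varepsilon)^{-3}$. The theorem of Darling and Erdős (1956) (see Leadbetter et al. (1983), Theorem 12.3.5) provides constants $b_K$ such that

$$P\big\{\sqrt{2\log K}\,(M-b_K)\le x\big\}\to\exp(-e^{-x}).$$

Hence the power at $c=x/(\tau^*\sqrt{2\log K})$ tends to $1-(1-\alpha)^{\exp x}$. The power is nondecreasing in $c$, so $c(\varphi_K)\sim\ell/(\tau^*\sqrt{2\log K})$. □

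The two-sided search at level $\alpha$ rejects whenever the one-sided search at level $\alpha/2$ does. So the maximum absolute *t*-statistic over these windows also has efficiency of exact order $\log K$ relative to the power optimal window.

## 4 Appendix

We use two standard facts about continuous centered Gaussian processes (Adler and Taylor (2007), Chapters 1 and 2).

- The *Borell–TIS inequality*: if the paths are bounded and all variances are at most $v$, the supremum has a finite mean, and it exceeds that mean by $y>0$ with probability at most $e^{-y^2/(2v)}$.
- *Dudley's bound*: if the index set lies in $\mathbb R^2$ and has diameter $D$, and the increments have variance at most $C|t-t'|$, the expected supremum is at most an absolute constant times $\sqrt{CD}$.

Let $M_j$ be the supremum of $Z_I$ over the $j$th octave. It is nonnegative because both signs are allowed. By scaling, the $M_j$ are identically distributed, and

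$$P(M_j>\mathrm EM_0+y)\le e^{-y^2/2}. \tag{8}$$

**Lemma 4.1:** Take $c=1$ and a sequence of pairs $(W,J)$ with $\tau^*\to0$ and $\Lambda_J\to\Lambda<\infty$. Let $p$ and $p'$ be the null rejection probability and the power of a finite search in the octaves $J$.

(a) $p'\le e^\Lambda p+o(1)$, uniformly over such searches.

(b) For fixed $K$, $p'\le p+o(1)$, uniformly over searches that use at most $K$ octaves.

**Proof:** Apply Proposition 2.3 with $d_I=\max\{\tau(I),0\}$. In octave $j$ we have $d_IZ_I\le\tau_jM_j$.

Part (a): Fix $\eta>0$. Let $j(k)$ be the octave of rank $k$, and put

$$\Xi=\sup_k\big\{M_{j(k)}-(1+\eta)\sqrt{2\log k}\big\}_+ .$$

By (8),

$$P(\Xi>\mathrm EM_0+y)\le e^{-y^2/2}\sum_kk^{-(1+\eta)^2}.$$

This bound does not depend on $W$ or $J$, so $\mathrm Ee^{\tau^*\Xi}\to1$. Since $\sup_Id_IZ_I\le(1+\eta)\Lambda_J+\tau^*\Xi$,

$$p'\le e^{(1+\eta)\Lambda_J}\big(p+\mathrm Ee^{\tau^*\Xi}-1\big)=e^{(1+\eta)\Lambda}p+o(1).$$

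Now let $\eta\to0$.

Part (b): Here $p'\le p+K(\mathrm Ee^{\tau^*M_0}-1)$, and the last term tends to zero by (8). □

The statistics for short windows and for long windows do not generate nearly independent σ-fields, because a long window can have an endpoint close to zero. The acceptance events of searches are nevertheless nearly independent.

**Lemma 4.2:** There is a sequence $\rho(g)\to0$ with the following property. Let $A$ be the acceptance event of a finite search whose windows have length at most $t$. Let $D$ be the acceptance event of a finite search whose windows have length greater than $2^gt$. Then, under the hypothesis and under every alternative,

$$|P(A\cap D)-P(A)P(D)|\le\rho(g).$$

**Proof:** An alternative only changes the critical values, so we may take $c=0$. By scaling, take $t=1$.

Form $B'$ by replacing the increments of $B$ on $[-1,1]$ with independent ones, and define $Z_I'$ and $D'$ from $B'$. Then $D'$ is independent of $A$ and $P(D')=P(D)$. The quantity to be bounded is therefore at most $P(D\setminus D')=P(D'\setminus D)$.

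Let $\zeta=7\max_{|s|\le1}|B(s)-B'(s)|$. On $I\cap[-1,1]$, the function $\psi_I$ is linear and bounded by $\sqrt{3/|I|}$. Since $4\sqrt3<7$, integration by parts gives $|Z_I-Z_I'|\le\zeta|I|^{-1/2}$.

Put $d_I=2^{g/4}|I|^{-1/2}$. On $(D\setminus D')\cap\{\zeta\le2^{g/4}\}$, some window of the second search has $Z_I+d_I>q_I$, although none has $Z_I>q_I$. Subtracting $P(D^c)$ from both sides of Proposition 2.3 yields

$$P(D\setminus D')\le P(\zeta>2^{g/4})+\mathrm E\exp\Big(2^{g/4}\sum_{j>g}2^{-(j-1)/2}M_j\Big)-1 .$$

The coefficients of the $M_j$ sum to at most $4\cdot2^{-g/4}$. By convexity we may take

$$\rho(g)=P(\zeta>2^{g/4})+\mathrm E\exp\big(4\cdot2^{-g/4}M_0\big)-1,$$

which tends to zero by (8). □

**Lemma 4.3:** The critical value $q$ of the plain search over a fixed compact set $S$ satisfies $0\le q-z_\alpha=O(z_\alpha^{-1}\log z_\alpha)$ as $\alpha\to0$.

**Proof:** The lower bound is immediate. For windows in $S$ of the same sign, $\|\psi_I-\psi_{I'}\|_2^2$ is at most a constant times the distance between their pairs of endpoints.

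For large $v$, cover $S$ by $O(v^8)$ pieces of diameter at most $v^{-4}$, each of one sign. By Dudley's bound, the expected supremum of $Z_I$ on each piece is $O(v^{-2})$, and so eventually at most $1/v$. The Borell–TIS inequality gives

$$P\Big(\max_SZ_I>v\Big)=O\big(v^8e^{-v^2/2}\big).$$

At $v=z_\alpha+10z_\alpha^{-1}\log z_\alpha$, this is $O(z_\alpha^{-2}e^{-z_\alpha^2/2})=o(\alpha)$. □

**Lemma 4.4:** Under the assumptions of Section 2.2, expansion (6) holds as $m=c\tau(I_0)\to\infty$, uniformly for bounded $x$.

**Proof:** Write

$$Z_t=Z_{I_t},\qquad r_t=\operatorname{Cov}(Z_t,Z_0),\qquad R_t=Z_t-r_tZ_0,\qquad w_t=1-\tau(I_t)/\tau(I_0).$$

The process $R$ is independent of $Z_0$, and $R_0=0$.

For $t$ and $t'$ near zero, the symmetric difference of $I_t$ and $I_{t'}$ has length $|I_0|\,\|t-t'\|_1$. On it, $(\psi_{I_t}-\psi_{I_{t'}})^2=3|I_0|^{-1}\{1+O(|t|+|t'|)\}$. On the intersection, the two functions differ by $O(|t-t'|)$. Hence

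$$|r_t-r_{t'}|\le\|\psi_{I_t}-\psi_{I_{t'}}\|_1\|\psi_{I_0}\|_\infty=O(|t-t'|)$$

and

$$\mathrm E(R_t-R_{t'})^2=3\|t-t'\|_1\{1+O(|t|+|t'|)\}. \tag{9}$$

Choose $t_0,b>0$ so that, for $|t|\le t_0$, (9) holds, $r_t\ge1/2$ and $w_t\ge b|t|^2$. On the rest of $S$, the ratio $\tau/\tau(I_0)$ is bounded away from one. By the Borell–TIS inequality, the probability that one of those windows has $T_I>m+x$ is exponentially small in $m^2$.

Some window with $|t|\le t_0$ has $T_I>m+x$ exactly when $Z_0>x-D$, where

$$D\equiv\max_{|t|\le t_0}\frac{R_t-mw_t-x(1-r_t)}{r_t}\ge0 .$$

By independence, this event has probability

$$\mathrm E\,\bar\Phi(x-D)=\bar\Phi(x)+\phi(x)\,\mathrm ED+O(\mathrm ED^2). \tag{10}$$

Substitute $t=m^{-2/3}v$, and let $G_m(v)$ be $m^{1/3}$ times the quotient in the definition of $D$. By (9), the Gaussian process $m^{1/3}R_{m^{-2/3}v}$ has increment variances that are at most $C|v-v'|$ and converge to $3\|v-v'\|_1$. It therefore converges weakly, uniformly on compact sets, to $\sqrt3\sum_iB_i(v_i)$. Also $m^{1/3}|x(1-r_t)|\le Cm^{-1/3}|v|$. With (5), this gives

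$$G_m(v)\;\Rightarrow\;\sqrt3\sum_iB_i(v_i)-\tfrac12v^THv$$

on compact sets, along any bounded sequence of values of $x$.

It remains to control large $v$. For large $m$, if $G_m(v)>y\ge0$ and $k-1\le|v|\le k$, then

$$m^{1/3}R_{m^{-2/3}v}>y/2+b(k-1)^2-k .$$

On $|v|\le k$, the process on the left has variance $O(k)$ and expected supremum $O(\sqrt k)$. The Borell–TIS inequality thus gives, with a constant $C$ that does not depend on $m$, $k$ or $y$,

$$P\Big(\max_{k-1\le|v|\le k}G_m(v)>y\Big)\le C\exp\Big(-\frac{y^2+k^4}{Ck}\Big).$$

Since $G_m(0)=0$, summing over $k$ shows that the maximizers of $G_m$ are tight. It also shows that all moments of $m^{1/3}D=\max_vG_m(v)$ are bounded. Consequently $m^{1/3}\mathrm ED\to\Gamma$ and $\mathrm ED^2=O(m^{-2/3})$. Substitution in (10) gives (6). □
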